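# Regrets Reveal Records — Reconstructing Binary Data in Regret-Based Federated Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regret-based federated causal discovery, a site reports only how much worse a proposed network scores than its own best network. We study how much this hides from a server that chooses its queries. We consider the BIC score on $n$ records of $m$ binary variables, with $m$ at least a large multiple of $\log n$.

Suppose the records come from any Bayesian network whose conditional probabilities are bounded away from 0 and 1. Then, with high probability, polynomially many regrets reveal the entire table, up to the order of the rows and the names of the values. This holds even if each regret is perturbed by a small multiple of $m$.

Our main result covers far larger perturbations. Fix $\gamma>0$. If the records are pairwise far apart and $O(\log n)$ designated variables are sufficiently close to independent fair coins, arbitrary errors of size $m\Delta$, for $\Delta\ge1$, hide at most $m\Delta^2n^\gamma$ of the $nm$ entries. Both attacks take polynomial time and need no prior knowledge of any entry. The dependence on $\Delta$ is optimal up to the factor $n^\gamma$ and logarithms.

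## 1 INTRODUCTION

Hospitals that cannot pool patient records may still want to learn a common causal network. Mian et al. (2023) propose PERI for this task. A server sends out candidate networks, and each site returns one number per candidate, its regret. The authors argue that regrets disclose less than model parameters do, and that recovering even the local network from them amounts to an NP-hard problem. For a formal guarantee, they add Laplace noise calibrated to the sensitivity of one regret.

That calibration protects a single answer, whereas a site gives many. One might hope that better accounting, rounding, or correlated noise would protect them all at a similar cost. Regrets look like a favorable case. A query names variables, but cannot name a person or even a value, and so it gives no obvious handle on an individual.

We show that this hope fails when the server chooses its queries. For binary data with sufficiently many variables, we prove the following.

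- For data from a network with conditional probabilities bounded away from 0 and 1, errors of a small multiple of $m$ still allow exact reconstruction (Thm. 2).
- For well-separated records with $O(\log n)$ nearly fair and independent variables, errors of size $m\Delta$ hide only about $\Delta^2$ records' worth of entries (Thm. 4). This is essentially optimal (Prop. 8).
- For uniformly random data, limiting the in-degree of queries to a small multiple of $\log n$ still allows reconstruction, at a lower but polynomially large noise level (Thm. 5).

Consequently, a differentially private site that answers polynomially many arbitrary queries needs errors of nearly $m\sqrt n$ (Cor. 9), although one record changes a regret by only $O(m\log n)$.

Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Sec. 4 states the reconstruction theorems, Sec. 5 gives the algorithm, and Sec. 6 draws the consequences for privacy. Sec. 7 discusses limitations. All proofs are in the Appendix.

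## 2 RELATED WORK

Baldo and Assaad (2025) extend PERI to unknown interventions. They correct its sensitivity bound and keep the same privacy argument. Other private methods, such as those of Wang et al. (2020) and Fassy El Fehri et al. (2025), do not offer regrets of arbitrary networks, and our results do not apply to them.

Reconstruction attacks go back to Dinur and Nissim (2003), who recover most of a secret column from subset sums with error $o(\sqrt n)$. With error $\Delta$, all but $O(\Delta^2)$ bits can be recovered (Dwork and Yekhanin, 2008). These queries address individuals directly.

Closest to our work, Kasiviswanathan et al. (2013) attack nonlinear statistics, including M-estimators. Their attacker knows the non-sensitive attributes of every record, and uses them to linearize the problem. Dick et al. (2023) reconstruct whole rows from published counts, with empirical rather than proven guarantees.

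We obtain the $\Delta^2$ law for whole records, with no known entries, from statistics that are invariant under renaming values. To our knowledge, no reconstruction guarantee was previously known for network scores.

We borrow three standard ideas. The first is the orthogonal decomposition of Hoeffding (1948). The second is that high tensor powers make weakly correlated vectors almost orthogonal, as used in dictionary learning (Barak et al., 2015). The third is the recovery of a set from its pairwise differences (Skiena et al., 1990), which we carry out with a noise-tolerant form of the argument by which Whitney (1932) recovers a graph from its line graph.

## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

We consider one site, which holds a table $X\in\{\pm1\}^{n\times m}$ with rows $x_1,\dots,x_n$. The server knows $n$ and $m$. We write $\log$ for base 2, and asymptotics refer to $n\to\infty$. Products of vectors are entrywise. For a pair $e=\{a,b\}$ of rows, $z_e=x_ax_b$ marks the columns in which they agree.

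A set $S\subseteq[m]$ of variables partitions the rows into *cells*, where two rows share a cell if they agree on $S$. We then say that they *collide* on $S$.

### 3.2 Regret

Let $\hat H$ denote empirical entropy. The score and regret of a DAG $G$ are

$$L(X;G)=n\sum_{j=1}^m\hat H(j\mid pa_j^G)+\mathrm{pen}(G),\qquad R(G)=L(X;G)-\min_{G'}L(X;G').$$

The penalty may be that of BIC or AIC, or any other known function of $G$ and $n$.

A site answers *with error $E$* if each answer is within $E$ of the true regret. The errors may depend arbitrarily on the data and the queries. In PERI, a site returns the regrets of all neighbors of the network it receives, so the server obtains any desired regret by sending a neighboring network.

Regrets do not change when we permute rows or negate columns. We therefore let $\mathrm{dist}(X,Y)$ be the least number of entries in which $X$ and $Y$ differ after such operations.

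**Problem Statement.** *From regrets answered with error $E$, find a table $Y$ for which $\mathrm{dist}(X,Y)$ is small.*

## 4 REGRET-BASED RECONSTRUCTION

For $S\subseteq[m]$, let $G_S$ be a DAG that is complete on $S$ and gives every other variable the parent set $S$. For a nonempty set $U$ of rows, let $\hat H_U(j)$ be the empirical entropy of column $j$ within $U$. Define

$$\psi(U)=\frac{|U|}{m}\Big(\sum_{j=1}^m\hat H_U(j)-\log|U|\Big),\qquad \Phi(S)=\sum_{\text{cells }U\text{ of }S}\psi(U).$$

**Lemma 1.** *Suppose that no two rows collide on $J\subseteq[m]$. Then $0\le\psi(U)\le|U|$, and $\psi$ vanishes on single rows. Two rows at Hamming distance $h$ have $\psi=2(h-1)/m$. Answers for $G_S$ and $G_J$ with error $E$ determine $\Phi(S)$ to within $2E/m$.*

A collision between two dissimilar records thus moves the regret by order $m$. Our first two attacks fix a set $J$ of $O(\log n)$ variables. They ask once for each of the networks $G_S$ and $G_{S\cup\{j\}}$, where $S\subseteq J$ and $j\in[m]$.

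### 4.1 Exact Reconstruction

**Theorem 2.** *Fix $\alpha\in(0,1/2]$. Let the rows be i.i.d. from a Bayesian network whose conditional probabilities all lie in $[\alpha,1-\alpha]$, and let $m\ge12\alpha^{-2}\ln n$. From answers with error $\alpha m/10$, a polynomial-time algorithm finds $Y$ with $\mathrm{dist}(X,Y)=0$, with probability $1-O(1/n)$.*

The network may have any structure, and the server need not know it.

### 4.2 Reconstruction under Large Errors

Larger errors conceal single collisions, so we have to work with many collisions at once. This calls for a condition on $J$. For $u,v\in\mathbb R^J$, let $\langle u,v\rangle=|J|^{-1}\sum_{j\in J}u(j)v(j)$. For a set $T$ of rows, let $x_T\in\{\pm1\}^J$ be their product, restricted to $J$.

**Definition 1.** *The set $J$ is $\eta$-balanced if $|\langle x_T,\mathbf 1\rangle|\le\eta$ for every nonempty $T$ of even size at most $1/\eta$.*

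**Lemma 3.** *Fix $\eta\in(0,1/2]$, and let the rows be i.i.d. Suppose that, in some order, each variable of $J$ has conditional mean in $[-\eta/2,\eta/2]$ given the earlier ones. If $|J|\ge16\eta^{-3}\ln n$, then $J$ is $\eta$-balanced with probability $1-o(1)$.*

Our main theorem concerns a fixed table and makes no distributional assumption.

**Theorem 4.** *For every $\gamma\in(0,1]$ there is an $\eta>0$ such that the following holds for all constants $\alpha,C>0$. Suppose that any two rows differ in at least $\alpha m$ entries, and that the server knows the names of an $\eta$-balanced set $J$ of at most $C\log n$ variables. From answers with error $m\Delta$, where $\Delta\ge1$, a randomized polynomial-time algorithm finds, with probability $1-o(1)$, a table $Y$ with*

$$\mathrm{dist}(X,Y)\le m\,\Delta^2\,n^\gamma .$$

Apart from keeping the rows far apart, the columns outside $J$ are arbitrary. For uniformly random tables, any set $J$ of the size given by Lemma 3 works with high probability.

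A site might react by refusing large parent sets. A logarithmic cap does not suffice.

**Theorem 5.** *For all $\beta\in(0,1/4]$ and $\gamma\in(0,1]$ there is a $C$ such that the following holds. Let $X$ be uniformly random, with $C\log n\le m\le n^{O(1)}$. From answers with error $E\ge1$ for DAGs of in-degree at most $\beta\log n$, a randomized polynomial-time algorithm finds, with probability $1-o(1)$, a table $Y$ with $\mathrm{dist}(X,Y)\le E^2n^{\gamma-\beta}\cdot nm$.*

## 5 ALGORITHM

The algorithm behind Thms. 4 and 5 tries every pattern in which two records could agree on $J$. For each pattern, it forms a signed average of the answers that responds to this pattern and to almost nothing else.

Let $k=2\ell$. Draw $\sigma$ uniformly from $J^k$, and let $S_\sigma$ be the set of its entries. The *candidates* are the vectors $v\in\{\pm1\}^J$ with $|\langle v,\mathbf 1\rangle|\le\eta$. For a candidate $v$, let $\bar v=v-\langle v,\mathbf 1\rangle\mathbf 1$ and

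$$h_v(\sigma)=4^\ell\binom k\ell^{-1}\sum_{P\subseteq[k],\,|P|=\ell}\ \prod_{i\in P}\bar v(\sigma_i).$$

The entries of $\sigma$ are independent and $\bar v$ has mean zero. Hence, for every $u\in\mathbb R^J$,

$$\mathbb E\Big[h_v(\sigma)\prod_{i=1}^ku(\sigma_i)\Big]=\big(4\langle u,\mathbf 1\rangle\langle u,\bar v\rangle\big)^\ell,\tag{1}$$

$$\mathbb E[h_vh_{v'}]=B\,\langle\bar v,\bar v'\rangle^\ell,\qquad B=4^k\binom k\ell^{-1}\le(k+1)2^k.\tag{2}$$

We add a constant dummy column $j=0$, so that $\Phi(S\cup\{0\})=\Phi(S)$. Let $I_U(j)$ be 1 if all rows of $U$ agree in column $j$, and 0 otherwise. Given a constant $\kappa\in(0,1/4]$, set $\rho=2^{-3/\kappa}/8$ and $\theta=n^{-\rho\kappa/8}$.

**Algorithm 1: Reconstruction from regrets**

**Input:** estimates $A_j(S)$ of $\Phi(S\cup\{j\})$, for $0\le j\le m$ and $S\subseteq J$ with $|S|\le k$.

1. Compute $\tau_j(v)=\mathbb E[A_j(S_\sigma)h_v(\sigma)]$ for every $j$ and every candidate $v$.
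2. Among the candidates with $|\tau_0(v)|\ge\theta$, greedily select a maximal set $W$ whose distinct members satisfy $|\langle v,v'\rangle|<\rho$.
3. For $v\in W$, define $y_v\in\{\pm1\}^m$ by setting $y_v(j)=1$ exactly when $|\tau_j(v)|\ge\theta/2$.
4. Let $\Lambda$ be the set of restrictions of the $y_v$ to $J$, excluding $\mathbf 1$. Keep one $y_v$ as the representative of each. Write $\Gamma(y)=\{y'\in\Lambda:yy'\in\Lambda\}$.
5. Draw $y\in\Lambda$ and then $y'\in\Gamma(y)$ uniformly. Return the representatives of $\Gamma(y)\cap\Gamma(y')$, padded or truncated to $n$ rows.

If a draw is from an empty set, the output is arbitrary.

Step 1 does not require enumerating $J^k$. Taking $u$ to be the indicator of $S$ in (1) gives $\mathbb E[h_v\,1\{S_\sigma\subseteq S\}]$, and Möbius inversion then gives the weight of each $A_j(S)$. The running time is therefore polynomial in $n$, $m$ and $2^{|J|}$.

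The analysis has two parts. The first shows that only pairs of records matter. Write

$$c_e(v)=\big((1+\langle x_e,\mathbf 1\rangle)\,\langle x_e,\bar v\rangle\big)^\ell,$$

which is the value of (1) at $u=I_e$.

**Lemma 6.** *Let $\ell=\lceil\frac{1+\kappa}2\log n\rceil$. If $J$ is $\eta$-balanced and $\eta$ is small enough in terms of $\kappa$, then, uniformly over $j$ and candidates $v$,*

$$\mathbb E[\Phi(S_\sigma\cup\{j\})h_v(\sigma)]=\sum_eI_e(j)\psi(e)c_e(v)+O(n^{-\kappa/2}).$$

The second shows that the pairs can be decoded and assembled into records.

**Proposition 7.** *Let $J$ be $\eta$-balanced, with $\eta$ small enough in terms of $\kappa$. Let $|J|=O(\log n)$ and $\kappa\log n\le\ell\le\log n$. Suppose that, uniformly over $j$ and $v$,*

$$\tau_j(v)=\sum_eI_e(j)\,w_e\,c_e(v)+\mathbb E[N_j(\sigma)h_v(\sigma)]+O(n^{-\kappa/2}),\tag{3}$$

*where $w_e\in[\alpha,2]$ for a constant $\alpha>0$, and $\mathbb EN_j^2\le q\,n^22^{-k}$ for some $q\ge1/n$. Then, with probability $1-o(1)$, steps 2–5 return $Y$ with $\mathrm{dist}(X,Y)\le qn^{2\kappa}\cdot nm$.*

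## 6 PRIVACY OF SHARING NOISY REGRETS

The tolerances in Thms. 2 and 4 are close to the best possible.

**Proposition 8.**

*(i) Replacing one record changes each regret by at most $4m\log(en)$.*

*(ii) Let the rows be i.i.d., and let the site answer with the conditional expectation of $R(G)$ given all but the first $t$ rows. With probability at least $1-1/n$, its error on $Q$ adaptive queries is at most $4m\log(en)\sqrt{t\ln(2Qn)}$.*

*(iii) If moreover $X$ is uniform, $t\ge16$ and $m\ge32\ln n$, then any server's output satisfies $\mathrm{dist}(X,Y)\ge tm/4$ with probability $1-o(1)$.*

By (i), error $4m\log(en)$ lets a site substitute one record, so Thm. 2 is tight up to a factor $O(\log n)$. By (ii) and (iii), error $m\Delta$ hides $\Omega(\Delta^2/\log^3n)$ records from $n^{O(1)}$ queries, for $\log^2n\le\Delta\le\sqrt n$. This matches Thm. 4.

**Corollary 9.** *For every $\gamma\in(0,1/2)$ there is a $C$ such that, for $m\ge C\log n$, some fixed list of $mn^{O(1)}$ DAGs has the following property. For every fixed $\epsilon$ and all large $n$, no $(\epsilon,1/2)$-differentially private mechanism answers the list with error $mn^{1/2-\gamma}$ with probability at least $2/3$ on every table.*

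Now consider Laplace noise of scale $4m\log(en)/\epsilon$, which protects a single regret as in Prop. 5 of Mian et al. (2023). For fixed $\epsilon$ and $m\le n^{O(1)}$, its largest value over our queries is $O(m\log^2n)$ with high probability. Under the conditions of Thm. 4, it therefore hides only $O(mn^\gamma\log^4n)$ entries. The attack never repeats a query, so caching the noise does not help.

## 7 DISCUSSION AND CONCLUSION

A site that answers arbitrary regret queries accurately can disclose its whole table. Under the conditions of Thm. 4, no perturbation substantially below $m\sqrt n$ protects more than a vanishing fraction of the entries.

Our results have limits. The server chooses its queries, and we make no claim about what an honest run of PERI reveals. We treat binary data and penalized likelihood scores. The constants and exponents are large, so the theorems are impossibility results and not practical attacks. It remains open whether the tolerance of Thm. 4 holds for all networks covered by Thm. 2, and what a constant cap on the in-degree achieves.

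Private federated causal discovery remains possible. A protocol that wants substantially more accurate regrets, however, has to restrict which networks, or how many, the server may ask about.

## Bibliography

Baldo, F. and Assaad, C. K. (2025). Regret-based federated causal discovery with unknown interventions. arXiv:2512.23626.

Barak, B., Kelner, J. A., and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*.

Dick, T., Dwork, C., Kearns, M., Liu, T., Roth, A., Vietri, G., and Wu, Z. S. (2023). Confidence-ranked reconstruction of census microdata from published statistics. *PNAS*, 120(8).

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. In *PODS*.

Dwork, C. and Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*.

Fassy El Fehri, G., Bellet, A., and Bastien, P. (2025). Differentially private and federated structure learning in Bayesian networks. arXiv:2512.01708.

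Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19(3).

Kasiviswanathan, S. P., Rudelson, M., and Smith, A. (2013). The power of linear reconstruction attacks. In *SODA*.

Mian, O., Kaltenpoth, D., Kamp, M., and Vreeken, J. (2023). Nothing but regrets — privacy-preserving federated causal discovery. In *AISTATS*.

Skiena, S. S., Smith, W. D., and Lemke, P. (1990). Reconstructing sets from interpoint distances. In *SoCG*.

Wang, L., Pang, Q., and Song, D. (2020). Towards practical differentially private causal graph discovery. In *NeurIPS*.

Whitney, H. (1932). Congruent graphs and the connectivity of graphs. *Amer. J. Math.*, 54(1).

# Appendix

## A PROOFS

Throughout, $n$ is sufficiently large.

### A.1 Proof of Lemma 1

The rows are distinct, so their joint empirical entropy within $U$ is $\log|U|$. Subadditivity of entropy gives $\psi(U)\ge0$, and $\hat H_U(j)\le1$ gives $\psi(U)\le|U|$. The values for one and two rows follow from the definition.

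Summing over the cells $U$ of $S$, we have

$$n\hat H(S)=n\log n-\sum_U|U|\log|U|,\qquad n\hat H(j\mid S)=\sum_U|U|\hat H_U(j).$$

Hence $L(X;G_S)=n\log n+m\Phi(S)+\mathrm{pen}(G_S)$. Since $\Phi(J)=0$,

$$m\Phi(S)=R(G_S)-R(G_J)-\mathrm{pen}(G_S)+\mathrm{pen}(G_J).\qquad\square$$

### A.2 Proof of Theorem 2

Let $J$ be any set of $\lceil12\alpha^{-2}\ln n\rceil$ variables. Expose the columns in a topological order. Given the earlier columns, the entries of the next one are independent, and each takes either value with probability at least $\alpha$. The following properties therefore hold with probability $1-O(1/n)$.

(a) For any two pairs $e\ne e'$, there is a column of $J$ in which $e$ agrees and $e'$ does not. This fails with probability at most $n^4(1-\alpha^2)^{|J|}$.

(b) We have $x_T\ne\mathbf 1$ whenever $|T|\in\{2,4,6\}$. This fails with probability at most $n^6(1-\alpha)^{|J|}$.

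(c) Any two rows differ in at least $\alpha m/2$ entries. Their distance dominates a $\mathrm{Bin}(m,\alpha)$ variable, so this fails with probability at most $n^2e^{-\alpha m/8}$.

*Detecting collisions.* Let $U$ be a cell with at least two rows, and let $p_j$ be the fraction of ones in column $j$ within $U$. Two independent uniform rows of $U$ have expected distance $\sum_j2p_j(1-p_j)$, which is at least $\alpha m/4$ by (c). Binary entropy is at least $4p(1-p)$, so $\sum_j\hat H_U(j)\ge\alpha m/2$. Since $\log n\le\alpha m/4$, we get $\psi(U)\ge\alpha/2$.

Thus $\Phi(S)\ge\alpha/2$ if some pair collides on $S$, and $\Phi(S)=0$ otherwise. By Lemma 1, the server knows $\Phi(S)$ to within $\alpha/5$ and can tell which case holds.

*Recovering differences.* By (a), the maximal subsets of $J$ with a collision are exactly the sets $S_e=\{j\in J:z_e(j)=1\}$, and only $e$ collides on $S_e$. So $S_e\cup\{j\}$ has a collision exactly when $z_e(j)=1$. The server thus obtains the set $Z$ of all vectors $z_e$.

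*Recovering rows.* By (b), the $z_e$ are distinct, and $z_ez_{e'}\in Z$ exactly when $|e\cap e'|=1$. Choose $z,z'\in Z$ with $zz'\in Z$. Then $z=x_ax_b$ and $z'=x_ax_c$ for distinct $a,b,c$.

The vectors $y\in Z$ with $yz,yz'\in Z$ are $zz'$ and the vectors $x_ax_i$ for $i\notin\{a,b,c\}$. Discard $zz'$ and add $\mathbf 1,z,z'$. The resulting rows are $x_ax_1,\dots,x_ax_n$, which form $X$ with some columns negated. $\square$

### A.3 Proof of Lemma 3

Fix $T$ and expose the columns of $J$ in the given order. Since the rows are independent, the conditional mean of $x_T(j)$ has absolute value at most $\eta/2$. The Azuma–Hoeffding inequality gives

$$\Pr\big(|\langle x_T,\mathbf 1\rangle|>\eta\big)\le2e^{-\eta^2|J|/8}\le2n^{-2/\eta}.$$

There are at most $n^{1/\eta}$ sets $T$ to consider. $\square$

### A.4 A Counting Fact

**Fact.** *Let $J$ be $\eta$-balanced, with $\eta\le\min\{\lambda^2/2,\,1/(2r)\}$. For any $v\in\{\pm1\}^J$, at most $2/\lambda^2$ nonempty sets $T$ of even size at most $r$ satisfy $|\langle x_T,v\rangle|\ge\lambda$.*

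*Proof.* Suppose there are $M\ge1$ such sets. Let $s$ be the sum of their vectors $x_T$, each signed to correlate positively with $v$. Since $x_Tx_{T'}=x_{T\triangle T'}$,

$$M^2\lambda^2\le\langle s,v\rangle^2\le\langle s,s\rangle\le M+M^2\eta.$$

Hence $M\le2/\lambda^2$. $\square$

### A.5 Proof of Lemma 6

Set $r=\lceil6/\kappa\rceil+1$ and $\lambda=4^{-r-1}/8$. Since $\frac12\log n\le\ell\le\log n$, we have $(8\lambda)^\ell\le n^{-r-1}$. Choose $\eta$ so small that the Fact applies and $(1+2^r\eta)^{3\ell}\le n^{\kappa/2}$. Implicit constants may depend on $r$.

On $J$ we have, for every nonempty $U$,

$$I_U=2^{1-|U|}\sum_{T\subseteq U,\ |T|\text{ even}}x_T.\tag{4}$$

Thus $p_U:=\langle I_U,\mathbf 1\rangle\le2^{1-|U|}(1+2^r\eta)$ for $|U|\le r$.

Set $\psi(\emptyset)=0$ and define $w$ by Möbius inversion, so that $\psi(U')=\sum_{U\subseteq U'}w(U)$. Then $w$ vanishes on sets of size at most one, $w(e)=\psi(e)$ on pairs, and $|w(U)|\le r2^r$ for $|U|\le r$.

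The function $f_U(\sigma)=I_U(j)\prod_iI_U(\sigma_i)$ indicates that $U$ lies within one cell of $S_\sigma\cup\{j\}$. Dropping the terms with $|U|\ge r$ changes nothing for a cell of size less than $r$. For a cell of size $s\ge r$, it causes an error of $O(\binom sr)$, because $\binom su\le2^r\binom sr$ for $u\le r$. Therefore

$$\Phi(S_\sigma\cup\{j\})=\sum_{2\le|U|<r}w(U)f_U(\sigma)+O\Big(\sum_{|U|=r}f_U(\sigma)\Big).$$

Multiply by $h_v$ and take expectations. By (1), the pairs give the main term of the lemma. Three kinds of terms remain.

*The remainder.* We have $|h_v|\le8^\ell\le n^3$, and

$$\sum_{|U|=r}\mathbb Ef_U\le n^r\,2^{-k(r-1)}n^{\kappa/2}\le n^{-5+\kappa/2}.$$

So the remainder contributes $O(1/n)$.

*Sets without a heavy subset.* Call a nonempty set $T$ of even size at most $r$ *heavy* if $|\langle x_T,v\rangle|\ge\lambda$. If $U$ contains no heavy set, then (4) gives $|\langle I_U,\bar v\rangle|\le\lambda+\eta^2\le2\lambda$. By (1), $|\mathbb E[f_Uh_v]|\le(8\lambda)^\ell\le n^{-r-1}$. These sets contribute $O(1/n)$ in total.

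*Sets with a heavy subset.* By the Fact, there are $O(1)$ heavy sets, each of size at least two. Hence only $O(n^{u-2})$ sets $U$ of size $u\ge3$ contain one. For each of them, (1) and $|\bar v|\le1+\eta$ give

$$|\mathbb E[f_Uh_v]|\le\big(4p_U^2(1+\eta)\big)^\ell\le2^{-k(u-2)}n^{\kappa/2}.$$

Since $2^k\ge n^{1+\kappa}$, these sets contribute $O(n^{-\kappa/2})$ in total. $\square$

### A.6 Proof of Proposition 7

Take $\eta\le\min\{\rho^2/2,\ \rho\kappa/64\}$. We may assume $qn^{2\kappa}\le1$, since otherwise the claim is trivial. Put $K=qn^{2+\kappa/2}$, so that $K\le n^{2-3\kappa/2}$. Write $\nu_j(v)=\mathbb E[N_jh_v]$.

**Step 1: A candidate responds to at most one pair.** Say that $v$ *identifies* $e$ if $|\langle x_e,v\rangle|\ge1-\rho/2$. In that case $v$ or $-v$ differs from $x_e$ on at most a fraction $\rho/4$ of $J$. Consequently,

$$|\langle x_{e'},v\rangle|\le\eta+\rho/2<\rho\qquad\text{for all }e'\ne e.\tag{5}$$

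In particular, $v$ identifies at most one pair.

The pairs with $|\langle x_e,v\rangle|<\rho$ have $|c_e(v)|\le(8\rho)^\ell\le n^{-3}$. By the Fact, at most $2/\rho^2$ other pairs exist. Each of these that $v$ does not identify has

$$|c_e(v)|\le\big((1+\eta)(1-\rho/2+\eta^2)\big)^\ell\le(1-\rho/4)^\ell\le\theta^2.$$

Also $n^{-\kappa/2}\le\theta^2$. Thus (3) becomes

$$\tau_j(v)=I_e(j)w_ec_e(v)+\nu_j(v)+O(\theta^2)\tag{6}$$

if $v$ identifies $e$. If $v$ identifies no pair, the same holds without the first term.

Each $x_e$ is itself a candidate and identifies $e$, with

$$w_ec_e(x_e)\ge\alpha(1-2\eta)^\ell\ge\alpha n^{-4\eta}\ge\alpha\sqrt\theta\ge2\theta.\tag{7}$$

**Step 2: Few candidates are disturbed.** Call $v$ *disturbed at $j$* if $|\nu_j(v)|>\theta/10$. Consider any family of candidates whose pairwise inner products are less than $\rho$ in absolute value. We claim that, for each $j$, at most $K$ members are disturbed at $j$.

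Otherwise, take $\lfloor K\rfloor+1\le n^2$ disturbed members. By (2), the Gram matrix of their functions $h_v$ has operator norm at most $B(1+n^2(2\rho)^\ell)\le2B$. Summing over these members,

$$\frac{K\theta^2}{100}<\sum_v\nu_j(v)^2\le2B\,\mathbb EN_j^2\le2(k+1)qn^2.$$

This is impossible, because $n^{\kappa/2}\theta^2\ge n^{\kappa/4}$ and $k=O(\log n)$.

The claim applies both to $W$ and to $D=\{x_e:e\text{ a pair}\}$.

**Step 3: The list contains almost all differences.** Call $v\in W$ *sound* if it is not disturbed at 0. All but $K$ members of $W$ are sound. By (6), a sound $v$ identifies a pair $e(v)$, and $|w_{e(v)}c_{e(v)}(v)|\ge8\theta/9$. Different sound members identify different pairs, since otherwise their inner product would be at least $1-\rho$ in absolute value.

Let $v$ be sound and not disturbed at $j$. By (6), $|\tau_j(v)|\ge7\theta/9$ if $I_{e(v)}(j)=1$, and $|\tau_j(v)|\le\theta/9$ otherwise. So $y_v(j)=z_{e(v)}(j)$. In each column, therefore, at most $K$ sound members have a wrong entry.

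By (6), (7) and Step 2, all but $K$ pairs satisfy $|\tau_0(x_e)|\ge\theta$. For each such pair, maximality of $W$ yields some $v\in W$ with $|\langle x_e,v\rangle|\ge\rho$. If $v$ is sound, then $e=e(v)$ by (5). By the Fact, each unsound $v$ accounts for at most $2/\rho^2$ pairs. Hence all but $O(K)$ pairs have the form $e(v)$.

Call $v$ *exact* if it is sound and $y_v$ restricts to $x_{e(v)}$ on $J$. At most $(|J|+1)K$ members of $W$ are not exact. Call a pair *good* if it equals $e(v)$ for an exact $v$ and no other $y_{v'}$ has the same restriction to $J$. Call it *bad* otherwise.

Distinct exact members have distinct restrictions. So, for some $K'=O(K\log n)=o(n^2)$, there are at most $K'$ bad pairs, and $F=\Lambda\setminus D$ has at most $K'$ elements. For a good pair $e=e(v)$, we have $x_e\in\Lambda$ with representative $y_v$.

**Step 4: The sets $\Gamma$ are almost correct.** Define

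$$\Gamma^*(e)=\{x_{e'}:|e\cap e'|=1\},\qquad \mathrm{err}(e)=|\Gamma(x_e)\,\triangle\,\Gamma^*(e)|.$$

We claim that

$$\sum_e\mathrm{err}(e)=O(nK').\tag{8}$$

If $x_{e'}\in\Gamma^*(e)\setminus\Gamma(x_e)$, then $e'$ or $e\triangle e'$ is bad. This happens for at most $4nK'$ choices of $(e,e')$.

For the other direction, join two elements of $\Lambda$ if their product lies in $D$. By balance, the vectors $x_T$ with $|T|\in\{0,2,4\}$ are all distinct. Hence $x_e$ and $x_{e'}$ are joined only if $|e\cap e'|=1$. Each $y\in\Gamma(x_e)\setminus\Gamma^*(e)$ therefore gives an edge $\{y,yx_e\}$ with an endpoint in $F$. Each edge arises at most twice in this way, so it suffices to count these edges.

If $f\in F$ is joined to $x_e$, then $f=x_ex_{e'}$ for some pair $e'$. Since $f\notin D\cup\{\mathbf 1\}$, the pairs $e$ and $e'$ are disjoint. Their union is determined by $f$, so $f$ has at most six neighbors in $D$.

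Next, suppose that some nonempty subgraph on $F$ has minimum degree above $4n$, and fix a vertex $f$ in it. Fewer than $2n$ pairs meet a given pair. So this subgraph contains more than $4n\cdot2n$ walks $f,\ fx_e,\ fx_ex_{e'}$ with $e\cap e'=\emptyset$. At most six of these walks share an endpoint, which gives $|F|>n^2$, a contradiction.

Repeatedly deleting a vertex of degree at most $4n$ now shows that $F$ spans at most $4n|F|$ edges. This proves (8).

**Step 5: Assembly.** Define the *cost* of an ordered triple $(a,b,c)$ of distinct rows as the sum of

- $m\,(\mathrm{err}(\{a,b\})+\mathrm{err}(\{a,c\}))$,
- $m$ times the number of bad pairs that contain $a$, and
- the number of wrong entries in the representatives of the good pairs that contain $a$.

By Step 3 and (8), the average cost is $O(mK'/n)=O(qmn^{1+\kappa/2}\log n)$. Call a triple *fine* if its three pairs are good and its cost is at most $qmn^{1+\kappa}$. By Markov's inequality, there are $(1-o(1))n^3$ fine triples.

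We have $|\Lambda|\le(\frac12+o(1))n^2$. For a fine triple, $x_{\{a,c\}}\in\Gamma(x_{\{a,b\}})$ and $|\Gamma(x_{\{a,b\}})|\le2n+n^{1-\kappa}$. The algorithm therefore draws $(y,y')=(x_{\{a,b\}},x_{\{a,c\}})$ with probability at least $(1-o(1))n^{-3}$. These events are disjoint for different triples. With probability $1-o(1)$, the draw thus corresponds to a fine triple.

Finally, $\Gamma^*(\{a,b\})\cap\Gamma^*(\{a,c\})$ consists of $x_{\{b,c\}}$ and the vectors $x_{\{a,i\}}$ with $i\notin\{a,b,c\}$. The set $\Gamma(y)\cap\Gamma(y')$ differs from it in at most $\mathrm{err}(\{a,b\})+\mathrm{err}(\{a,c\})$ elements. After reordering, the output therefore differs from the table with rows $x_ax_1,\dots,x_ax_n$ in $O(qmn^{1+\kappa}+m)$ entries. Since $q\ge1/n$, this is at most $qn^{2\kappa}\cdot nm$. $\square$

### A.7 Proof of Theorem 4

Let $\kappa=\gamma/4$ and take $\ell$ as in Lemma 6, so that $n^{1+\kappa}\le2^k\le4n^{1+\kappa}$. Take $\eta$ small enough for Lemma 6 and Prop. 7.

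By balance, no two rows collide on $J$. It follows that $|J|\ge\log n$, and then, by balance again, that any two rows differ in at least two entries. Lemma 1 now gives $w_e:=\psi(e)\in[\alpha,2]$.

Lemma 1 also provides estimates $A_j$ whose errors $N_j(\sigma)=A_j(S_\sigma)-\Phi(S_\sigma\cup\{j\})$ are bounded by $2\Delta$. By Lemma 6, the hypotheses of Prop. 7 hold with $q=16\Delta^2n^{\kappa-1}$. Hence

$$\mathrm{dist}(X,Y)\le16\,m\Delta^2n^{3\kappa}\le m\Delta^2n^\gamma.\qquad\square$$

### A.8 Proof of Theorem 5

Let $\kappa=\min\{\gamma/4,\beta/3\}$ and $\ell=\lfloor\frac\beta2\log n\rfloor$. Let $J$ be any set of $\lceil C\log n\rceil$ variables. For large $C$, Lemma 3 makes $J$ sufficiently balanced for Prop. 7, and $(1+3k/|J|)^k\le n^\kappa$.

Query the empty DAG. For every set $S$ that consists of at most $k$ variables of $J$ and at most one further variable, also query a DAG that is complete on $S$ and has no other edges. These DAGs have in-degree at most $k\le\beta\log n$. The answers determine $n\sum_{j\in S}\hat H(j)-n\hat H(S)$ to within $2E$.

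Let $s=|S|$, and write the $2^s$ cell counts as $n2^{-s}(1+\xi_i)$, so that $\sum_i\xi_i=0$. By the Chernoff bound, with probability $1-o(1)$, all queried sets and all singletons satisfy $\max_i|\xi_i|=O(\sqrt{2^s\log n/n})$. Since $2^s\le2n^{1/4}$, Taylor expansion gives

$$n\,(s-\hat H(S))\ln2=n2^{-s}\sum_i(1+\xi_i)\ln(1+\xi_i)=n2^{-s-1}\sum_i\xi_i^2+o(1).$$

In particular, $n(1-\hat H(j))=O(\log n)$ for each $j$. The server therefore knows $n2^{-s-1}\sum_i\xi_i^2$ to within $O(E\log^2n)$.

The number of pairs that collide on $S$ is

$$n^22^{-s-1}-\frac n2+n2^{-s}\cdot n2^{-s-1}\sum_i\xi_i^2 .$$

So the server can estimate it to within $O(n2^{-s}E\log^2n)$. Use these estimates as the inputs $A_j$ of Algorithm 1, and let $N_j$ be their errors. By (1), equation (3) then holds exactly, with $w_e=1$.

Each entry of $\sigma$ repeats an earlier one with conditional probability at most $k/|J|$. Hence $\mathbb E\,4^{k-|S_\sigma|}\le(1+3k/|J|)^k\le n^\kappa$, and

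$$\mathbb EN_j^2=O\big(n^{2+\kappa}4^{-k}E^2\log^4n\big).$$

Since $2^k\ge n^\beta/4$, Prop. 7 applies with $q=\Theta(E^2n^{\kappa-\beta}\log^4n)$. This value satisfies $q\ge1/n$ and $qn^{2\kappa}\le E^2n^{\gamma-\beta}$. $\square$

### A.9 Proof of Proposition 8

(i) The increments of $s\mapsto s\log s$ on $\{0,\dots,n\}$ lie in $[0,\log(en)]$. Replacing a record lowers one cell count and raises one, so it changes $n\hat H(S)$ by at most $\log(en)$. A score has at most $2m$ such terms. Both $L(X;G)$ and its minimum over $G$ thus change by at most $2m\log(en)$.

(ii) Condition on the last $n-t$ rows and on the server's coins. This fixes all answers, and hence all $Q$ queries. With $c=4m\log(en)$, McDiarmid's inequality bounds the probability that a given answer has error above $u$ by $2\exp(-2u^2/(tc^2))$. Take $u=c\sqrt{t\ln(2Qn)}$ and apply a union bound.

(iii) The output is independent of the first $t$ rows. Fix the column signs and the output rows matched to these $t$ rows. The number of disagreements in these rows is then $\mathrm{Bin}(tm,1/2)$, and it is below $tm/4$ with probability at most $e^{-tm/8}$. There are at most $2^mn^t$ such choices, and $2^mn^te^{-tm/8}\le e^{-tm/20}=o(1)$. $\square$

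### A.10 Proof of Corollary 9

Let $X$ be uniform, and let the list consist of the queries of Thm. 4 for a fixed set $J$ of the size given by Lemma 3. For large $C$, the hypotheses of Thm. 4 hold with $\alpha=1/4$, with probability $1-o(1)$.

Suppose that a mechanism has the stated accuracy, and run the attack on its answers. With probability at least $2/3-o(1)$, the output satisfies $\mathrm{dist}(X,Y)\le mn^{1-\gamma}$. In that case, all but $o(n)$ rows have at most $m/8$ wrong entries.

Choose distinct rows $a,b$ at random. Let $\mathcal E$ be the event that $x_ax_b$ is within Hamming distance $m/4$ of a product of two rows of $Y$. Column signs cancel in such products, so $\Pr(\mathcal E)\ge2/3-o(1)$.

Now run the mechanism on the neighboring table in which row $a$ is replaced by a fresh uniform row. The original product $x_ax_b$ is then uniform and independent of $Y$, so $\mathcal E$ has probability at most $n^2e^{-m/8}=o(1)$. Differential privacy, averaged over the two tables and the choice of $a,b$, would give

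$$\tfrac23-o(1)\le e^\epsilon\cdot o(1)+\tfrac12,$$

which is false for large $n$. $\square$
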